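# Lower bounds for inverse iteration with arbitrary shifts on Gross–Pitaevskii lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the discrete Gross–Pitaevskii equation on a $d$-dimensional grid of $n$ points, with a random potential (of any strength if $d=1$, strong if $d\ge2$) and interaction strength $gn$, where $g$ is a sufficiently large constant. We study how much the inverse iteration of Jarlebring, Kvaal and Michiels can be accelerated by the choice of shifts. The starting vector is assumed to be nonnegative, and exponentially small on a fixed portion of the domain. It may be within any fixed distance of the ground state, which is well conditioned. We show that, with probability tending to one, the best sequence of real shifts needs $n^{1/(d+1)}$ steps to reach a small fixed accuracy, up to logarithmic factors. With $m$ distinct shifts, $2\le m\le n^{1/(d+1)}$, the corresponding number is $(n/m)^{1/d}$. For the linear problem one step suffices. The lower bounds allow indefinite systems and arbitrary increases of the energy. We also prove a polynomial lower bound for a rotating condensate in a harmonic trap, with fixed mesh width and a localized starting vector.

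## 1. Introduction

Let $\Lambda=\{1,\dots,L\}^d$ and $n=L^d$. We consider the eigenvalue problem
$$
A(v)v=\lambda v,\qquad A(v)=A_0+\beta\,\frac{\operatorname{diag}(v)^2}{v^Tv},\qquad \beta=gn, \tag{1.1}
$$
where $v\in\mathbb R^\Lambda$ and $g>0$ is fixed. The linear part is
$$
(A_0v)(x)=(2dt+V(x))\,v(x)-t\sum_{x'\sim x}v(x'),
$$
where the sum is over the neighbors of $x$ in $\Lambda$ and $t>0$. The values $V(x)$ are independent and uniformly distributed on $[0,W]$. We scale so that $4dt+W\le1$, which gives $0\preceq A_0\preceq I$. **We assume that $d=1$, or that $t/W$ is sufficiently small.** This is a standard lattice model of a condensate in a disordered medium.

Jarlebring, Kvaal and Michiels [10] introduced the iteration
$$
v_{k+1}=\frac{(J(v_k)-\sigma_kI)^{-1}v_k}{\|(J(v_k)-\sigma_kI)^{-1}v_k\|},\qquad J(v)=\frac{\partial}{\partial v}\big(A(v)v\big), \tag{1.2}
$$
called the $J$-version of inverse iteration. For a constant shift they obtained the local convergence factor $|\lambda_*-\sigma|/|\mu_2-\sigma|$. Here $(\lambda_*,v_*)$ is the solution and $\mu_2$ is the eigenvalue of $J(v_*)$, other than $\lambda_*$, closest to $\sigma$. This factor can be made arbitrarily small. They also interpreted the shift as a step-length for an ODE and proposed a heuristic for varying it.

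For a linear symmetric problem, one step with a good shift gives any desired accuracy, unless the starting vector is orthogonal to the eigenvector [15]. We ask how much of this property can be recovered by *any* rule for the shifts, even one that knows the solution.

Table 1 gives the answer for starting vectors with a *void*, that is, a region of size comparable to $L$ on which they are exponentially small (Definition 2.4).

| Shifts | Necessary (Section 3) | Sufficient (Section 4) |
|---|---|---|
| arbitrary | $n^{1/(d+1)}/\log n$ | $n^{1/(d+1)}\log^5n$ |
| at most $m$ values, $2\le m\le n^{1/(d+1)}$ | $(n/m)^{1/d}/\log n$ | $(n/m)^{1/d}\log^5n$ |
| at distance $\ge n^{-a}$ from the spectrum of $A_0$, $a>0$ fixed | $n^{1/d}/\log n$ | $n^{1/d}$ |

*Table 1. Steps of (1.2), up to constant factors, to reach the ground state within a small fixed tolerance. Here $g\ge40$, the starting vector is nonnegative and has a void, and the bounds hold with probability tending to one.*

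The exponent has a simple explanation. In one step, the set where the iterate is not negligible expands by a distance $O(\log n)$, and a resonant shift can add one new component to it. After $k$ steps it therefore has $O(k^{d+1}\log^dn)$ points more than can be reached from the starting vector alone. This count is familiar from the theory of nucleation and growth [6]. Section 5 applies a related argument to the rotating condensate used as an example in [10].

The theory of [10] has been extended in several directions. Altmann, Henning and Peterseim [3] treated Hilbert spaces, proved global convergence of a damped version, and computed states in disordered potentials. See also [4] for the delocalization of such states by the interaction. Jarlebring and Upadhyaya [11] obtained a quadratically convergent variant, and Henning and Huynh [9] obtained sharp local rates for phase-invariant problems. We know of no earlier lower bound on the number of steps for a Gross–Pitaevskii problem that is valid for all shifts.

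Lower bounds for general second-order optimization methods use specially constructed objectives [5, 7]. We borrow from [5] the idea of tracking which coordinates a method has reached. For shifts well separated from the spectrum, the decay of inverses of band matrices [8] would suffice for this. To treat all shifts we use Anderson localization [1, 2, 12, 14, 16]. The use of shifts that preserve positivity, as in Section 4, is known from Newton–Noda iterations [13].

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_U$ for the norm of the restriction to $U$. Distances $|x-x'|$ and $\operatorname{dist}$ refer to the grid graph. Powers, products, moduli and inequalities of vectors are entrywise, and $\preceq$ is the semidefinite order. In Sections 2–4, constants $c,C>0$ may depend on $d,t,W,g$ and the parameter $\theta$ below, and $n$ is sufficiently large. Arithmetic is exact.

## 2. Preliminaries and a general form of the iteration

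The ground state $v_*$ minimizes
$$
\mathcal E(v)=\tfrac12v^TA_0v+\tfrac\beta4\sum_xv(x)^4
$$
over unit vectors. By the Perron–Frobenius theorem and strict convexity in $v^2$, it is unique up to sign and can be taken positive. We put $w_*=\sqrt\beta\,v_*$. For a unit vector $v$,
$$
J(v)=A_0+3\beta\operatorname{diag}(v)^2-2\beta\,v^3v^T. \tag{2.1}
$$

**Lemma 2.1 (Conditioning).** *We have $g\le\lambda_*\le g+1$ and $g-1\le w_*^2\le g+1$. The other eigenvalues of $J(v_*)$ lie in $[3g-3,3g+4]$.*

*Proof.* We have $A_0w_*+w_*^3=\lambda_*w_*$. The off-diagonal entries of $A_0$ are nonpositive and its diagonal entries are at most one, so $w_*^2\ge\lambda_*-1$. Its row sums are nonnegative, so evaluation at a maximum of $w_*$ gives $w_*^2\le\lambda_*$. The mean of $w_*^2$ is $g$, which proves the first two claims. By (2.1), the other eigenvalues are those of the compression of $A_0+3\operatorname{diag}(w_*)^2$ to $v_*^\perp$. ∎

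Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A_0$, with orthonormal eigenvectors $\phi_j$. The *center* $x_j$ is a point where $|\phi_j|$ is largest. Randomness enters the main theorems only through the next result, which is derived in Appendix A.

**Proposition 2.2 (Localization).** *There is $\mu>0$ such that the following hold with probability tending to one as $n\to\infty$.*

- **(L1)** *$\sum_j|\phi_j(x)\phi_j(x')|\le n^3e^{-\mu|x-x'|}$ for all $x,x'$.*
- **(L2)** *$\lambda_{j+1}-\lambda_j\ge n^{-3}$ for all $j$.*
- **(L3)** *For $1\le m\le n$, every point of $\Lambda$ is within distance $C(n/m)^{1/d}\log^5n$ of $\{x_1,\dots,x_m\}$.*

Since $|\phi_j(x_j)|\ge n^{-1/2}$, property (L1) implies
$$
|\phi_j(x)|\le n^4e^{-\mu|x-x_j|}. \tag{2.2}
$$

The lower bounds hold for a class of methods that contains (1.2).

**Definition 2.3 (Admissible sequences).** Given unit vectors $v_0,v_1,\dots$, put $\bar v_k=\max_{j\le k}|v_j|$. The sequence is *admissible*, with shifts $\sigma_k\in\mathbb R$ and constant $\Gamma\ge1$, if there are unit vectors $y_k$ such that
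$$
|(A_0-\sigma_kI)y_k|\le\Gamma(1+|\sigma_k|)\,\bar v_k,\qquad |v_{k+1}|\le\Gamma(\bar v_k+|y_k|). \tag{2.3}
$$

Suppose that $(J(v_k)-\sigma_kI)y_k=\alpha v_k$ with $\|y_k\|=1$. Then (2.1) gives
$$
|\alpha|\le\|A_0\|+5\beta+|\sigma_k|,\qquad |(J(v_k)-A_0)y_k|\le5\beta|v_k|.
$$
The same bounds hold with $A(v_k)$ in place of $J(v_k)$. Consequently, the following methods are admissible with $\Gamma=2+\|A_0\|+10\beta$.

- The iteration (1.2) with any real shifts, including Rayleigh quotient shifts and the heuristic of [10].
- The $A$-version, in which $A$ replaces $J$.
- The cases $\alpha=0$, where $v_{k+1}$ is an eigenvector of $A(v_k)$ (the self-consistent field iteration) or a real eigenvector of $J(v_k)$ (the method of [11]).
- The damped iteration of [3], which normalizes $(1-\tau)v_k+\tau y_k/(v_k^Ty_k)$ with $0\le\tau\le2$. This vector has norm at least one, so $v_{k+1}=av_k+by_k$ with $|a|\le1$ and hence $|b|\le2$.

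**Definition 2.4 (Voids).** Let $0<\theta<1$. A unit vector $v_0$ has a *$\theta$-void* if there is a nonempty set $S\subset\Lambda$ such that
$$
|v_0(x)|\le n^4e^{-\mu\operatorname{dist}(x,S)}\quad\text{for all }x,
$$
and $\|v_*\|_U\ge\theta$ for $U=\{x:\operatorname{dist}(x,S)\ge\theta L\}$.

By Lemma 2.1, the following vectors have a $\theta$-void with $\theta$ independent of $n$: a coordinate vector, the ground state of $A_0$, and a normalized sum of a fixed number of Gaussians of fixed width. If $g\ge40$, so does the vector obtained by setting $v_*$ to zero on a cube of side $\lfloor\epsilon L\rfloor$ and normalizing, for any small fixed $\epsilon>0$. This last vector is at distance $O(\epsilon^{d/2})$ from $v_*$.

## 3. Lower bounds for arbitrary shifts

### 3.1. Spreading of the iterates

To each real shift assign an eigenvalue $\lambda_j$ nearest to it, and the corresponding center $x_j$. Let $Z_k$ be the set of centers assigned to $\sigma_0,\dots,\sigma_{k-1}$.

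**Lemma 3.1 (One new center per shift).** *Assume (L1) and (L2). If an admissible sequence satisfies $|v_0(x)|\le n^4e^{-\mu\operatorname{dist}(x,S)}$, then*
$$
\bar v_k(x)\le n^4b^k\,e^{-\mu\operatorname{dist}(x,S\cup Z_k)},\qquad b=7n^7\Gamma^2. \tag{3.1}
$$
*If all shifts have distance at least $\zeta\in(0,1]$ from the spectrum of $A_0$, then (3.1) also holds with $Z_k$ omitted and $b=4n^4\Gamma^2/\zeta$.*

*Proof.* We use induction on $k$. Let $\lambda_j$ be assigned to $\sigma_k$, and put $f=(A_0-\sigma_kI)y_k$. Then
$$
y_k=(\phi_j^Ty_k)\phi_j+\sum_{i\ne j}\frac{\phi_i^Tf}{\lambda_i-\sigma_k}\,\phi_i. \tag{3.2}
$$
The first coefficient has modulus at most one, however close $\sigma_k$ is to $\lambda_j$. For $i\ne j$, (L2) gives $|\lambda_i-\sigma_k|\ge n^{-3}/2$. Since $0\le\lambda_i\le1$,
$$
\frac{1+|\sigma_k|}{|\lambda_i-\sigma_k|}\le1+\frac2{|\lambda_i-\sigma_k|}\le5n^3. \tag{3.3}
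$$
Using (2.2), (2.3), (L1) and the triangle inequality, we obtain
$$
\begin{aligned}
|y_k(x)|&\le n^4e^{-\mu|x-x_j|}+5n^6\Gamma\sum_{x'}e^{-\mu|x-x'|}\,\bar v_k(x')\\
&\le(1+5n^7\Gamma)\,n^4b^k\,e^{-\mu\operatorname{dist}(x,S\cup Z_{k+1})}.
\end{aligned}
$$
The second inequality in (2.3) completes the induction.

Under the additional assumption, include $i=j$ in the sum in (3.2) and replace the bound in (3.3) by $3/\zeta$. ∎

The nonlinear potential is part of $f$. We therefore need no spectral information about $J(v_k)$, which depends on all earlier shifts.

**Theorem 3.2 (Lower bound).** *Let $g>0$ and assume (L1) and (L2). Consider an admissible sequence with $\Gamma\le n^2$ whose starting vector has a $\theta$-void. Suppose that $\min_\pm\|v_k\pm v_*\|\le\theta/2$.*

*(a) If $\sigma_0,\dots,\sigma_{k-1}$ take at most $m$ distinct values, then*
$$
k\ge c\,\frac{(n/m)^{1/d}}{\log n}.
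$$

*(b) For every choice of shifts,*
$$
k\ge c\left(\frac n{\log^dn}\right)^{1/(d+1)}.
$$

*(c) If all shifts have distance at least $\zeta\in(0,1]$ from the spectrum of $A_0$, then $k\ge c\,n^{1/d}/\log(n/\zeta)$.*

*Proof.* By Lemma 3.1, $|v_k|\le1/n$ outside the $R$-neighborhood of $S\cup Z_k$, where $R=C(k+1)\log n$. Let $N$ be the $R$-neighborhood of $Z_k$.

Suppose that $R<\theta L$. Then $\|v_k\|_{U\setminus N}\le n^{-1/2}$, so $\|v_*\|_{U\setminus N}\le\theta/2+n^{-1/2}$. Since $\|v_*\|_U\ge\theta$, Lemma 2.1 gives
$$
\frac{\theta^2}2\le\|v_*\|_N^2\le|Z_k|\,(2R+1)^d\,\frac{g+1}{gn}. \tag{3.4}
$$
Thus either $R\ge\theta L$ or (3.4) holds. Both alternatives imply $k\ge1$ and $R\ge c(n/m)^{1/d}$. This proves (a), and (b) follows by taking $m=k$.

For (c), use the second part of Lemma 3.1 with $R=C(k+1)\log(n/\zeta)$. Now $N$ is empty, so $R\ge\theta L$. ∎

### 3.2. Comparison with the local theory and the linear case

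Let $g\ge40$.

- By Lemma 2.1, the local convergence factor of [10] is below $0.36$ for $\sigma=0$, for every $n$. The lower bound is therefore not caused by a small gap at the solution.
- Every Euclidean neighborhood of $v_*$ of fixed radius contains nonnegative vectors with a void. Hence no shift rule gives a convergence estimate on such a neighborhood that is uniform in $n$.
- For $\beta=0$, one step with a shift sufficiently close to $\lambda_1$ gives any desired accuracy from every nonnegative starting vector.
- Shifts of limited precision gain little. By Wegner's estimate (Appendix A), with probability $1-O(1/n)$ all points of a fixed grid $2^{-p}\mathbb Z$, $p\ge0$, have distance at least $2^{-p}n^{-2}$ from the spectrum of $A_0$. Shifts on this grid then need $c\,n^{1/d}/(p+\log n)$ steps.

## 4. Shifts that attain the bound

We now show that the undamped iteration (1.2) attains the exponents in Theorem 3.2. Throughout this section $g\ge40$. We write $w=\sqrt\beta\,v_k$ and $w'=\sqrt\beta\,v_{k+1}$, and assume $w\ge0$.

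### 4.1. Positivity and growth

Suppose that
$$
M=A_0-\sigma I+3\operatorname{diag}(w)^2
$$
is positive definite. Its off-diagonal entries are nonpositive, so $M^{-1}$ is entrywise nonnegative. There are a unique vector $u$ and a unique scalar $\kappa$ with
$$
Mu=\kappa w+2w^3,\qquad w^Tu=\beta. \tag{4.1}
$$
By (2.1), $(J-\sigma I)u=\kappa w$. A null vector of $J-\sigma I$ could be scaled to solve (4.1) with $\kappa=0$. Thus, if $\kappa>0$, the step is well defined and
$$
u\ge0,\qquad w'=u/\nu,\qquad \nu=\|u\|/\sqrt\beta\ge1.
$$

If also $\sigma\ge-1$, then $M\preceq\operatorname{diag}(2+3w^2)$. The rows of (4.1), and the inequality $\beta\ge\kappa\,w^TM^{-1}w$, give
$$
u(x)\ge\frac{\kappa w(x)+2w(x)^3+t\sum_{x'\sim x}u(x')}{2+3w(x)^2},\qquad
\kappa\sum_x\frac{w(x)^2}{2+3w(x)^2}\le\beta. \tag{4.2}
$$

To bound $\kappa$ from below, put $f=u-\frac23w$. Then $Mf=\kappa w-\frac23(A_0-\sigma I)w$ and $w^Tf=\beta/3$. Multiplication by $f^T$ and the Cauchy–Schwarz inequality yield
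$$
\frac{\kappa\beta}3=f^T(A_0-\sigma I)\big(f+\tfrac23w\big)+3\|wf\|^2,\qquad \|wf\|^2\ge\frac{g\beta}9. \tag{4.3}
$$
We will combine this with the inequality
$$
f^TH\big(f+\tfrac23w\big)\ge-\tfrac19w^THw\qquad(H\succeq0). \tag{4.4}
$$

**Lemma 4.1 (Growth).** *The step with $\sigma=-1$ is well defined and satisfies*
$$
w'(x)\ge\min\{2w(x),1\},\qquad w'(x)\ge\min\{t\,w'(x')/5,\,1\}\quad(x'\sim x).
$$
*In particular, if $w(x)\ge\eta$ for some $\eta\in(0,1]$, then after $C(1+R+\log(1/\eta))$ such steps all entries within distance $R$ of $x$ are at least one. They remain so under further steps with this shift.*

*Proof.* By (4.3), and (4.4) with $H=A_0$,
$$
\frac{\kappa\beta}3\ge-\frac\beta9+\|f\|^2+\frac{2\beta}9+\frac{g\beta}3.
$$
Hence $\kappa\ge g$ and $\nu^2=\frac89+\|f\|^2/\beta\le\kappa/3$. By (4.2),
$$
w'\ge\sqrt{3/\kappa}\;\frac{\kappa w+2w^3}{2+3w^2}.
$$
Where $w\le1$, the right-hand side is at least $\sqrt{3\kappa}\,w/5\ge2w$. Where $1\le w\le2$, it is at least $\sqrt{3\kappa}/7\ge1$. Where $w\ge2$, it is at least $\frac27\sqrt{3/\kappa}\,(\kappa/w+2w)\ge4\sqrt6/7>1$. This proves the first inequality.

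The second follows from the first if $w(x)\ge1$, and from (4.2) otherwise. Together they show that the neighbors of an entry that has reached one also reach one within a bounded number of steps. This gives the last assertion. ∎

**Lemma 4.2 (Final convergence).** *There is $s=s(g)\ge1$ with the following property. If $w\ge1$ everywhere, then $C\log n$ steps with $\sigma=-1$, followed by $C\log(2/\varepsilon)$ steps with $\sigma=-s$, give $\|v-v_*\|\le\varepsilon$, for any $\varepsilon\in(0,1)$.*

*Proof.* For $\sigma=-1$, the bound $w\ge1$ persists, and (4.2) gives $\kappa\le5g$. At a maximum point of $u$ we have $A_0u\ge0$. Therefore
$$
\max w'\le\max u\le\tfrac53g+\tfrac23\max w.
$$
After $C\log n$ steps, $1\le w\le6g$.

Put $\xi=w/w_*$ and $\delta=\log(\max\xi/\min\xi)$. Then $\delta\le\delta_0(g)$, and $\min\xi\le1\le\max\xi$ because $\|w\|=\|w_*\|$. We show that, for large $s$, a step with $\sigma=-s$ contracts $\delta$ whenever $\delta\le\delta_0$. The implicit constants below depend only on $g$.

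Let $\kappa_*=\lambda_*+s$. From (4.1),
$$
M(u-w)=(\kappa-\kappa_*)w-(A_0w+w^3-\lambda_*w).
$$
Multiplying by the nonnegative vector $(M^{-1}w)^T$ annihilates the left-hand side. Thus $\kappa-\kappa_*$ is a weighted average of the numbers
$$
\frac{(A_0w+w^3-\lambda_*w)(x)}{w(x)}
=w_*(x)^2(\xi(x)^2-1)-t\sum_{x'\sim x}\frac{w_*(x')}{w_*(x)}\Big(\frac{\xi(x')}{\xi(x)}-1\Big).
$$
These are $O(\delta)$. Hence $\kappa=\kappa_*+O(\delta)$, which is positive for large $s$.

At a maximum point of $u/w_*$ we have $A_0u\ge(\lambda_*-w_*^2)u$, and at a minimum point the reverse inequality holds. By (4.1), all entries of $u/w_*$ therefore lie between the smallest and largest entries of
$$
\Phi=\xi\,\frac{\kappa+2w_*^2\xi^2}{\kappa_*+w_*^2(3\xi^2-1)}.
$$
Expansion for large $s$ gives
$$
\log\Phi=\frac{\kappa-\kappa_*}{\kappa_*}+\log\xi-\frac{w_*^2(\xi^2-1)}{\kappa_*}+O(\delta/s^2).
$$
The first term does not depend on $x$. We can write $w_*^2(\xi^2-1)=a\log\xi$, where the entries of $a$ lie between positive constants $a_-$ and $a_+$. For $s\ge a_+$, the new value of $\delta$ is thus at most
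$$
\big(1-a_-/\kappa_*+O(s^{-2})\big)\,\delta.
$$
Fix $s$ so large that this factor is less than one. The lemma follows from $\|v-v_*\|\le e^\delta-1$. ∎

### 4.2. Resonant steps

Put $\eta=n^{-20}$, and let $B_j\subset\Lambda$ be the ball of radius $\lceil25\mu^{-1}\log n\rceil$ about $x_j$. By (2.2),
$$
\|\phi_j\|_{\Lambda\setminus B_j}\le\eta. \tag{4.5}
$$
Once the first $j-1$ balls are occupied, the repulsive nonlinearity raises the first $j-1$ levels. The mode $\phi_j$ is then close to the lowest mode, and can be amplified without loss of positivity.

**Lemma 4.3 (Seeding).** *Assume (L1) and (L2). Suppose that $w\ge1$ on $B_1\cup\dots\cup B_{j-1}$ and $w<\eta$ on $B_j$. There is $\sigma\in[-1,2]$ such that the step is well defined, $w'\ge0$, and $w'\ge\eta$ on $B_1\cup\dots\cup B_{j-1}$ and at some point of $B_j$.*

*Proof.* Let $\Pi$ be the coordinate projection onto $\{x:w(x)\ge1\}$, and put
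$$
H_0=A_0+2\Pi,\qquad H_1=A_0+3\operatorname{diag}(w)^2.
$$
Let $E_i$ be the smallest eigenvalue of $H_i$, let $z_i>0$ be its unit eigenvector, and put $a_i=z_i^Tw>0$. We choose
$$
\sigma=E_1-a_1.
$$

We first locate $z_0$ and $z_1$. Let $P$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_{j-1}$. By (4.5), $\|P(I-\Pi)\|\le\sqrt n\,\eta$, so $P\preceq\Pi+3\sqrt n\,\eta I$. Together with (L2), this gives
$$
H_1\succeq H_0\succeq A_0+2P-n^{-19}I\succeq(\lambda_j-n^{-19})I+n^{-3}(I-\phi_j\phi_j^T).
$$
On the other hand,
$$
\phi_j^TH_i\phi_j\le\lambda_j+3(1+\beta)\eta^2\le\lambda_j+n^{-19}.
$$
It follows that the second eigenvalue of $H_i$ is at least $E_i+n^{-3}/2$, and that $1-(z_i^T\phi_j)^2\le2n^{-16}$. Since $z_i$ is positive,
$$
\big\|z_i-|\phi_j|\big\|\le2n^{-8}. \tag{4.6}
$$
In particular, $a_i=O(n^{-7})$, $z_0^Tz_1\ge\frac12$ and $\sigma\in[-1,2]$. The matrix $M=H_1-\sigma I$ is positive definite, with $Mz_1=a_1z_1$.

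Next we show that $\kappa\ge1$. We have
$$
(E_1-E_0)\,z_0^Tz_1=z_0^T(H_1-H_0)z_1\le3a_0a_1.
$$
Hence $E_1-E_0\le a_1$, and $0\preceq H_0-\sigma I\preceq4I$. Insert $A_0-\sigma I=(H_0-\sigma I)-2\Pi$ into (4.3). By (4.4) and $\Pi\preceq\operatorname{diag}(w)^2$,
$$
\frac{\kappa\beta}3\ge-\frac{4\beta}9+\|wf\|^2-\frac43\sum_x|w(x)f(x)|
\ge-\frac{4\beta}9+\frac12\|wf\|^2-\frac{8n}9.
$$
Thus $\kappa\ge g/6-4/3-8/(3g)\ge1$. The step is therefore well defined and $u\ge0$. From (4.2) we obtain $u\ge w/2$ and $\kappa\le2+3\beta\le4\beta$.

It remains to control the normalization. Multiplying (4.1) by $z_1^T$ gives
$$
a_1\,z_1^Tu=\kappa a_1+2z_1^Tw^3.
$$
Since $0\le z_1^Tw^3\le\beta a_1$, we have $1\le z_1^Tu\le6\beta$. The spectral gap of $M$ now yields
$$
\|u\|^2\le(z_1^Tu)^2+2n^3u^TMu\le36\beta^2+2n^3\big(4\beta^2+2\beta^{3/2}\|u\|\big).
$$
Hence $\|u\|\le n^5$.

By (4.5) and (4.6), the points outside $B_j$ contribute $O(n^{-3})$ to $z_1^Tu$. So $u\ge1/(2\sqrt n)$ at some point of $B_j$, while $u\ge\frac12$ on the earlier balls. The claim follows from $w'\ge\sqrt\beta\,n^{-5}u$. ∎

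**Theorem 4.4 (Upper bound).** *Let $g\ge40$ and assume (L1)–(L3). Let $v_0\ge0$ be a unit vector, $2\le m\le n$ and $0<\varepsilon<1$. There are shifts, taking at most $m$ distinct values, for which (1.2) is well defined and reaches $\|v_k-v_*\|\le\varepsilon$ with*
$$
k\le C\big(m\log n+(n/m)^{1/d}\log^5n+\log(1/\varepsilon)\big).
$$
*With only the shifts $-1$ and $-s$, one can achieve $k\le C(n^{1/d}+\log(1/\varepsilon))$.*

*Proof.* Initially some entry of $w$ is at least $\sqrt g\ge1$. Lemma 4.1 with $R=dL$, followed by Lemma 4.2, proves the last assertion and the case $m=2$.

For $m\ge3$, perform one round for each $j=1,\dots,m-2$. If $w<\eta$ on $B_j$, begin the round with the step from Lemma 4.3. In either case, continue with $C\log n$ steps with shift $-1$. By Lemma 4.1 and induction, $w\ge1$ on $B_1\cup\dots\cup B_j$ at the end of round $j$.

By (L3) and Lemma 4.1, another $C(n/m)^{1/d}\log^5n$ steps with shift $-1$ give $w\ge1$ everywhere. Lemma 4.2 completes the proof. ∎

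Taking $m=\lfloor n^{1/(d+1)}\rfloor$ completes Table 1. All these shifts are at most $2$, whereas the Rayleigh quotient $p(v)=v^TA(v)v$ is at least $g$. They therefore correspond to positive, bounded step-lengths $1/(p(v)-\sigma)$ in the ODE interpretation of [10].

## 5. Application to the rotating Gross–Pitaevskii equation

A polynomial lower bound also holds without disorder. Consider the matrices of [10, Section 5]. They come from central differences with mesh width $\Delta x$ on $(-D,D)^2$, with Dirichlet boundary conditions, and have the form $A_0=\operatorname{diag}(V)+T$. Here $V(x)=(x_1^2+1.2x_2^2)/2$, and the Hermitian matrix $T$ discretizes $-\frac12\Delta-i\Omega\,\partial_\phi$. We keep $\Delta x$ and $\Omega$ fixed and let $\beta$ grow.

Vectors are now complex, and
$$
\mathcal E(v)=\tfrac12v^*A_0v+\tfrac\beta4\sum_x|v(x)|^4.
$$
The Jacobian is real-linear. The bounds following Definition 2.3 remain valid, so (1.2) and its variants are admissible. For $D\le\beta$ and large $\beta$, we may take $\Gamma=\beta^3$.

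Put $\rho=\sqrt V$. The matrix $T$ couples only equal or neighboring points, and $\sum_{x'}|T_{xx'}|\le K_0(1+\rho(x))$ for a constant $K_0$. Consequently,
$$
\tfrac12\operatorname{diag}(V)-CI\preceq A_0\preceq2\operatorname{diag}(V)+CI. \tag{5.1}
$$
If $D\ge\beta^{1/4}$, a vector that is constant on a disc of radius $\beta^{1/4}$ shows that $\min\mathcal E=O(\beta^{1/2})$.

**Theorem 5.1 (Harmonic trap with fixed mesh width).** *Fix $\Delta x$, $\Omega$ and $K\ge1$. Let $\beta$ be sufficiently large and $\beta^{1/4}\le D\le\beta$. Consider an admissible sequence with $\Gamma\le\beta^3$ and*
$$
|v_0(x)|\le K(2/3)^{\operatorname{dist}(x,o)},
$$
*where $o$ is a grid point nearest the origin. If $\mathcal E(v_k)\le K\beta^{1/2}$ and the shifts take at most $m$ distinct values, then*
$$
mk\ge c\,\frac{\beta^{1/4}}{\log\beta},\qquad c=c(\Delta x,\Omega,K)>0.
$$
*In particular, $k\ge c\,\beta^{1/8}/\sqrt{\log\beta}$ for every choice of shifts.*

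*Proof.* Put $K_1=\max\{1,4K_0\}$ and $\rho_\sigma=\sqrt{\max\{\sigma,0\}}$. Assign to $\sigma$ the shell $\{x:|\rho(x)-\rho_\sigma|\le K_1\}$. Outside this shell,
$$
|V-\sigma|\ge|\rho-\rho_\sigma|(\rho+\rho_\sigma)\ge K_1\max\{\rho,K_1\}\ge\max\{1,2K_0(1+\rho)\}.
$$
Thus, outside the shell of $\sigma_k$, (2.3) implies
$$
|y_k(x)|\le\tfrac12\max_{\operatorname{dist}(x,x')\le1}|y_k(x')|+\Gamma(2+V(x))\,\bar v_k(x).
$$
Inside the shell we use $|y_k|\le1$.

Let $S_k$ be the union of $\{o\}$ and the shells of $\sigma_0,\dots,\sigma_{k-1}$. Define
$$
N_k=\max_x(3/2)^{\operatorname{dist}(x,S_k)}\,\bar v_k(x),\qquad
Y_k=\max_x(3/2)^{\operatorname{dist}(x,S_{k+1})}|y_k(x)|.
$$
The preceding bounds give
$$
Y_k\le\max\{1,\tfrac34Y_k+C\beta^5N_k\},\qquad N_{k+1}\le\Gamma(N_k+Y_k).
$$
Hence $N_k\le\beta^{C(k+1)}$. There are $O(\beta^2)$ grid points, so $v_k$ has squared norm at most $\frac14$ outside the $R$-neighborhood of $S_k$, where $R=C(k+1)\log\beta$.

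The energy assumption and (5.1) give
$$
\sum_xV|v_k|^2\le C\beta^{1/2},\qquad\sum_x|v_k|^4\le C\beta^{-1/2}.
$$
By the first bound, $v_k$ has squared norm at most $\frac14$ outside an ellipse $\{\rho\le C\beta^{1/4}\}$. At least half of its squared norm therefore lies in at most $m+1$ elliptic annuli of width $O(R)$ within this ellipse. These contain at most $C(m+1)R\beta^{1/4}$ grid points. The second bound and the Cauchy–Schwarz inequality yield
$$
\tfrac14\le C(m+1)R\,\beta^{-1/4}.
$$
This excludes $k=0$, where we may take $m=0$, and proves the first claim. Taking $m=k$ proves the second. ∎

A fixed superposition of Gaussians, the type of starting vector used in [10], satisfies the hypothesis. The bound then applies even to reaching an energy within a fixed factor of the minimum.

## 6. Concluding remarks

For the disordered lattice with $g\ge40$ and a nonnegative starting vector with a void, optimal shifts reduce the number of steps from $n^{1/d}$ to $n^{1/(d+1)}$ and no further, up to logarithmic factors. By Theorem 3.2(c), even this gain requires shifts extremely close to eigenvalues of $A_0$. Theorem 4.4 establishes sharpness and is not intended as a practical rule.

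The assumption on the starting vector cannot be dropped. If all its entries are at least $n^{-a}$ for a fixed $a$, Lemmas 4.1 and 4.2 give convergence in $O(\log(n/\varepsilon))$ steps. For these problems, adding a small positive constant to a nonnegative starting vector achieves what no choice of shifts can.

Our results concern lattices with fixed mesh width and make no claim about the continuum limit. We have not determined the exact logarithmic factors in Table 1, or whether the exponent in Theorem 5.1 is optimal.

## Appendix A. Derivation of the localization properties

We use three standard estimates; see [2] for a textbook account.

- *Eigenfunction correlators.* If $d=1$ [12], or if $t/W$ is sufficiently small [1], there are $C,\mu>0$, independent of $L$, such that $\mathbb E\sum_j|\phi_j(x)\phi_j(x')|\le Ce^{-\mu|x-x'|}$.
- *Wegner's estimate* [16]. The principal submatrix of $A_0$ on a cube $Q$ has, in expectation, at most $|Q||I|/W$ eigenvalues in an interval $I$.
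- *Minami's estimate* [14]. The probability that $A_0$ has at least two eigenvalues in $I$ is at most $C(n|I|)^2$.

Markov's inequality and a union bound over the $n^2$ pairs show that (L1) fails with probability $O(1/n)$. The same holds for (L2), by Minami's estimate for $O(n^3)$ overlapping intervals of length $2n^{-3}$.

It suffices to prove (L3) when $m$ is a power of two. Let $\ell=\lceil C_0\log n\rceil$ with $C_0$ large. For a cube $Q\subset\Lambda$ of side $\ell$, let $e(Q)$ be the smallest eigenvalue of its principal submatrix. Its distribution function $F$ does not depend on $Q$, and is Lipschitz with constant $\ell^d/W$ by Wegner's estimate. Choose $E\in(0,1)$ with
$$
F(E)=q:=\frac m{n\,\ell^d\log^2n}.
$$
Then $F(E+2n^{-2})\le2q$. Call $j$ *low* if $\lambda_j\le E+n^{-2}$.

We first bound the number of low indices. Assume (L1). For each $j$, choose a cube $Q$ of side $\ell$ that contains all points of $\Lambda$ within distance $\ell/2-1$ of $x_j$. By (2.2), $\|\phi_j\|_{\Lambda\setminus Q}\le n^{-3}$. If $j$ is low, the restriction of $\phi_j$ is a trial vector showing that $e(Q)\le E+2n^{-2}$.

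The expected number of cubes with this property is at most $2nq$. Each cube is chosen for at most $2\ell^d$ indices, because $\sum_j\|\phi_j\|_Q^2=\ell^d$. By Markov's inequality, the probability that (L1) holds and more than $m$ indices are low is at most $4/\log^2n$.

Next put $R=\ell\lceil(3q^{-1}\log n)^{1/d}\rceil$, so that
$$
R\le C(n/m)^{1/d}\log^5n.
$$
If $R>L$, the assertion of (L3) is trivial. Otherwise each cube of side $R$ contains at least $3q^{-1}\log n$ disjoint cubes of side $\ell$, and their values $e(Q)$ are independent. With probability at least $1-n^{-2}$, every cube of side $R$ therefore contains some $Q$ with $e(Q)\le E$.

Let $z$ be the corresponding unit eigenvector, extended by zero. Since $A_0\succeq0$ and $z^TA_0z\le E$,
$$
\sum_{j\text{ low}}(z^T\phi_j)^2\ge\frac{n^{-2}}{E+n^{-2}}\ge\frac1{2n^2}.
$$
Some low $j$ thus has $|z^T\phi_j|\ge n^{-2}$. By (2.2), its center is within distance $C\log n$ of $Q$. On the events above we have $j\le m$, so every point is within distance $dR+C\log n$ of $\{x_1,\dots,x_m\}$.

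Summing the failure probabilities over the $O(\log n)$ values of $m$ gives $O(1/\log n)$. This proves Proposition 2.2. ∎
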